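# OSNR Optimization in Optical Networks: Finite-Time Asynchronous Algorithms via Local Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study distributed power control for optical signal-to-noise ratio (OSNR) targets in Pavel's model, with a constant system matrix, feasible targets, positive input noise, and exact measurements and arithmetic. The known asynchronous algorithm converges geometrically, at a rate that degenerates near the feasibility boundary. We show that the optimum can be reached exactly, in a time independent of the gains and of the feasibility margin. Let there be $m$ channels, with delays at most $\tau_0$ and update intervals at most $\pi$. A first algorithm uses only each channel's own OSNR and needs no network parameters. It settles in time polynomial in $m$, $\tau_0$ and $\pi$. A second algorithm also uses the channel's index and input noise, the number $m$, and a bound on the range of the network data. It requires in-order measurements or a prescribed start. It settles within $11m(\tau_0+\pi)$ steps, and in finite time even under unbounded delays. No deterministic local algorithm can guarantee settling within $(m-1)(\tau_0+\pi)$ steps.

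**Index Terms**—Optical networks, optical signal-to-noise ratio, power control, asynchronous algorithms, finite-time convergence.

## I. INTRODUCTION

Channels in a reconfigurable optical network compete for amplifier power, so the launch power of one affects the OSNR of others. Each transmitter should meet its target using feedback from its own receiver. That feedback arrives late, and transmitters do not act in step.

Pavel [1] formulated this problem for multi-link networks and solved it with an iteration of the type introduced for wireless systems in [2], [3]. The main theorem of [1] shows that the error contracts by a fixed factor every $\tau_0+\pi$ steps. At best this factor is the spectral radius $\rho$ of the weighted system matrix. The guaranteed time to a fixed accuracy is thus of order $(\tau_0+\pi)/(1-\rho)$, which is unbounded as the network approaches full load.

Such iterations belong to the theory of asynchronous relaxation [4], [5]. Later work gives more general rate bounds [6], [7] and asynchronous momentum methods [8], [9], whose convergence remains asymptotic. For the synchronous wireless iteration, [10] bounds the time to meet the targets approximately and notes that meeting them exactly takes infinite time. A locality argument in [11] shows, for dynamic programming, that the geometric rate is optimal up to constants when the network diameter is large relative to the required accuracy.

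Finite-time methods recover the limit of a linear iteration from its minimal polynomial [12]–[14]. Applying this idea to a *synchronous* power iteration is immediate. Delays are treated in [15], for consensus with explicit messages. The experiments in [16] show that extrapolation can fail under asynchronous Jacobi updates. Our difficulty is that a channel has no clock and receives no messages. It sees a single sum of outdated powers, with unknown weights and unknown ages.

We prove three results, all for exact measurements and a constant system matrix.

1. Under the asynchronous assumptions of [1], and with the same measurements, geometric convergence can be replaced by exact convergence in polynomial time (Theorem 2).
2. With the side information and start condition listed in the abstract, the time drops to $11m(\tau_0+\pi)$. Finite-time convergence then needs no bound on delays or update intervals (Theorem 3).
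3. This order is optimal in the worst case (Theorem 1).

To our knowledge, these are the first such finite-time guarantees for this feedback model. Several ingredients are borrowed: extrapolation [12]–[14], round synchronization [17], pulse relaying [18], growing time-outs [19], and signalling through transmit powers [20]. The lower bound adapts the argument of [11]. Our contribution is to obtain synchronization and exact computation from the unknown, delayed sum alone.

Section II reviews the model, and Section III gives the lower bound and the extrapolation formula. Sections IV and V present the algorithms. An example and conclusions follow in Sections VI and VII. Proofs are in the appendices.

## II. NETWORK OSNR MODEL

Channel $i\in\{1,\dots,m\}$ has launch power $u_i$, input noise $n_{0,i}$ and target $\hat\gamma_i$. By [1, Lemmas 2 and 3],

$$OSNR_i=\frac{u_i}{n_{0,i}+\sum_j\Gamma_{ij}u_j}.$$

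As in the convergence theorems of [1], $\Gamma$ is treated as constant. Write $A=\mathrm{diag}(\hat\gamma_i)\Gamma$ and $b_i=\hat\gamma_in_{0,i}$. We assume throughout:

(A.i.1) $A\ge0$, $b>0$, and $\rho=\rho(A)<1$.

The vector of least total power that meets all targets is then

$$u^*=(I-A)^{-1}b=\sum_{k\ge0}A^kb. \tag{1}$$

In the optical model, $A_{ij}>0$ exactly when channels $i$ and $j$ share a link. Optical networks therefore satisfy:

(A.i.2) $A_{ii}>0$ for all $i$, and $A_{ij}>0$ if and only if $A_{ji}>0$.

The graph of $A$ has an arc $j\to i$ when $A_{ij}>0$. Let $d\ge1$ bound the diameters of its strongly connected components. Let $r\le m$ be the degree of the minimal polynomial of $A$.

Time is discrete, and $u(n)=u(0)>0$ for $n\le0$. A channel that updates at time $n\ge0$ obtains the *reading*

$$y_i(n)=\frac{\hat\gamma_iu_i(n)}{OSNR_i(n)}=b_i+\sum_jA_{ij}\,u_j(n-\tau_{ij}(n)) \tag{2}$$

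and chooses $u_i(n+1)$. At other times its power is unchanged. A channel can count its own updates, starting from time $0$, but does not know $n$. The delays $\tau_{ij}(n)\ge0$ may vary arbitrarily, also for $j=i$. The assumptions of [1] on the schedule are:

(A.ii.1) All delays are at most $\tau_0$.

(A.ii.2) Each channel updates at least once in any $\pi$ consecutive steps.

Put $D=\tau_0+\pi$. The *settling time* is the least $T$ such that $u(n)=u^*$ for all $n\ge T$.

## III. NETWORK OSNR OPTIMIZATION: RATE LIMITS AND EXTRAPOLATION

The update law of [1] is $u_i(n+1)=(1-\mu)u_i(n)+\mu y_i(n)$. Suppose $A$ has a positive Perron vector $v$, and let $\|x\|_v=\max_i|x_i|/v_i$. For $0<\mu<2/(1+\rho)$, Theorem 3 of [1] gives

$$\|u(n)-u^*\|_v\le\big(|1-\mu|+\mu\rho\big)^{\lfloor n/D\rfloor}\|u(0)-u^*\|_v. \tag{3}$$

The factor is smallest at $\mu=1$. Our first result shows that no local algorithm improves on it at the times $D,2D,\dots,(m-1)D$.

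*Theorem 1:* Let $m\ge2$, $0<\rho'<\rho<1$, $\tau_0\ge0$ and $\pi\ge1$. There are two instances satisfying (A.i.1), (A.i.2), (A.ii.1) and (A.ii.2) with the following properties. They differ only in $b_1$, their delays are constant, and $A$ is irreducible with all row sums equal to $\rho$. Consider any deterministic algorithm in which channel $i$ uses its own readings, $b_i$, and any data common to the two instances. For $0\le q\le m-1$ and $n\le qD$, at least one instance has

$$\|u(n)-u^*\|_\infty\ge(\rho')^q\,\|u(0)-u^*\|_\infty>0 .$$

In particular, the worst-case settling time exceeds $(m-1)D$.

*Proof:* Appendix I.

To do better at later times we use the following classical Padé construction [12]–[14]. Given numbers $c_0,\dots,c_{2M-1}$, select by any fixed rule a polynomial $Q(t)=\sum_{l=0}^MQ_lt^l$ satisfying

$$Q_0=1,\qquad\sum_{l=0}^MQ_lc_{k-l}=0\quad(M\le k<2M). \tag{4}$$

Let $P(t)$ consist of the terms of degree below $M$ in $Q(t)\sum_kc_kt^k$. Cancel common factors in $P/Q$, and call its value at $t=1$ the *extrapolated value*.

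*Lemma 1:* If $M\ge r$ and $c_k=(A^kb)_i$ for $0\le k<2M$, the extrapolated value exists and equals $u_i^*$.

*Proof:* Appendix I.

It remains to deliver these $2M$ numbers to each channel without error, and to coordinate the final change of power.

## IV. NETWORK OSNR OPTIMIZATION: BOUNDED-DELAY CASE

The first algorithm uses a sequence of power increases. Increases cannot cancel in (2), so each one also prompts the neighbors to make theirs.

Fix a probing amplitude $\delta>0$. A *stage* has positive integer parameters $w,R,M$. With $N=RM$, it occupies a channel's own updates numbered $N$ to $8w^3N-1$. Within a stage, the power changes only at the *moves* below.

*Algorithm 1 (one stage, channel $i$):*

1. Let $x_i$ be the power on entering the stage. At update $2wN$, store the reading as $Y^0$.
2. Make move 1 at the first later update whose reading differs from $Y^0$. If this has not happened by update $3w^2N$ and $Y^0\ne x_i$, make it then.
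3. For $k=1,\dots,2M$, store the reading at the $R$th update after move $k$ as $Y^k$. Make move $k+1$ at the first later update whose reading differs from $Y^k$, or at the $(wR)$th update after storing, whichever comes first.

Define

$$c_0=Y^0-\frac{Y^1-Y^0}{\delta},\qquad c_{k-1}=\frac{Y^k-Y^{k-1}}{\delta}\quad(2\le k\le2M). \tag{5}$$

Move 1 adds $\delta x_i$ to the power. Move $k$, for $2\le k\le2M$, adds $\delta c_{k-2}$. Move $2M+1$ sets the power to the extrapolated value. If a move is undefined or would give a nonpositive power, the channel holds its power for the rest of the stage. Unfinished steps are abandoned when the stage ends.

Call a stage *adequate* if

$$w\ge\pi,\qquad R\ge(d+1)D,\qquad M\ge r. \tag{6}$$

To avoid knowing these quantities, fix an integer $\nu\ge2$ and run stages $s=0,1,\dots$ with

$$N_s=2^{a_s},\quad w_s=2^{\lceil a_s/\nu^2\rceil},\quad M_s=2^{\lfloor f_sa_s\rfloor},\quad R_s=N_s/M_s. \tag{7}$$

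Here $f_s=(s\bmod\nu)/\nu$, $a_0=0$, and $a_{s+1}=a_s+3\lceil a_s/\nu^2\rceil+3$. The stages are consecutive, since $N_{s+1}=8w_s^3N_s$. All channels follow the same rule, which involves no index and no network parameter.

*Theorem 2:* Assume (A.i.1), (A.ii.1) and (A.ii.2), and let $u(0)>0$ be arbitrary.

(i) Algorithm 1 with the stages (7) has finite settling time.

(ii) For each $\eta>0$ there are $\nu$ and $K$, depending only on $\eta$, with the following property. If no arc joins different strongly connected components, in particular if $A$ is irreducible or satisfies (A.i.2), the settling time is at most

$$K\big[(r\,d\,D)^{1+\eta}+\pi^{K}\big]. \tag{8}$$

(iii) Under the same graph condition, if $\pi,D,d,r$ are known, the single stage with equality in (6) settles within $8\pi^3r(d+1)D$ steps.

*Proof:* Appendix II.

*Remark 1:* Since $r,d\le m$, the bound (8) is polynomial and does not involve $\rho$, $b$ or $u(0)$. It can also be independent of $m$. In a network with $L$ links, a shortest path between channels uses each link at most once, so we may take $d\le L$. Without crosstalk, each amplified span contributes a matrix of rank one to $\Gamma$ [1, Lemma 2]. With $N_{sp}$ spans this gives $r\le N_{sp}+1$. For a fixed fiber plant, (8) then holds uniformly in the number of channels.

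*Remark 2:* Under the graph condition of (ii), the powers in an adequate stage stay between $x$ and $(1+\delta)x+\delta u^*$ until the final move. We give no transient bound for inadequate stages.

## V. NETWORK OSNR OPTIMIZATION: TOTALLY ASYNCHRONOUS CASE

We now remove the time-outs and attain the order in Theorem 1. We need (A.i.2) and two further assumptions.

(A.iii.1) Channel $i$ knows $i$, $m$, $b_i$, and a common number $\beta\in(0,1]$ such that all nonzero $A_{jl}$ and all $b_j$ lie in $[\beta,1/\beta]$.

(A.iii.2) One of the following holds. (a) The initial powers are the values $p_j(0)$ prescribed below. (b) The initial powers are at least $\beta$, and readings are *in order*: $n-\tau_{ij}(n)$ is nondecreasing along the updates of each channel $i$.

A channel is not told its gains or its neighbors.

The schedule need only be *totally asynchronous* [5]: every channel updates infinitely often, and $n-\tau_{ij}(n)\to\infty$. Time can then be divided into *epochs* $[n_e,n_{e+1})$, with $n_0=0$. In each epoch, every channel takes a reading that involves only powers from time $n_e$ or later. Under (A.ii.1) and (A.ii.2) we may take $n_e=eD$.

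Set

$$B=\frac m\beta,\quad\theta=\frac{\beta}{4B},\quad\varepsilon=\theta^{m+2},\quad\lambda_h=\varepsilon^{2h},\quad\Lambda_k=\lambda_{m+k},\quad\xi^h=\frac{A^hb}{B^{h+1}}.$$

The row sums of $A$ are at most $B$, so $0<\xi^h_j\le1$.

Each channel passes through rounds $0,\dots,7m$ at its own pace. In round $k$, channel $j$ transmits the power $p_j(k)$ in the table. In rounds $h$ and $m+h$, for $1\le h\le m$, channel $h$ is called the *speaker*.

| Round $k$ | Power $p_j(k)$ | Purpose |
|---|---|---|
| $0$ | $\lambda_j$ | estimate own gain |
| $1,\dots,m$ | $\Lambda_k$ for the speaker, else $\varepsilon\Lambda_k$ | estimate cross gains |
| $m+1,\dots,2m$ | $\Lambda_k$ for the speaker, else $\theta^j\Lambda_k$ | find exact gains |
| $2m+1$ | $\Lambda_k$ | buffer |
| $2m+2+2h$, $0\le h\le2m-2$ | $\theta^j\Lambda_k+p_j(k+1)$ | compute $\xi_j^{h+1}$ |
| $2m+3+2h$, $0\le h\le2m-2$ | $\Lambda_k(1+\xi^h_j)/2$ | acknowledge |
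| $6m,\dots,7m-1$ | $\Lambda_k$ | wait for others |
| $7m$ | $u_j^*$ | final |

*Algorithm 2 (channel $i$):* Begin in round 0, or in case (b) enter it at the first update. At each subsequent update compute $z=y_i-b_i$.

1. In round 0, *accept* the reading if $z\le B\lambda_i$, and set $\hat A_{ii}=z/\lambda_i$.
2. In round $k$, $1\le k<7m$, accept it if $z\le B\Lambda_k$. A speaker also requires $z\le(\hat A_{ii}+B\varepsilon^2)\Lambda_k$.
3. On accepting, store the reading and enter the next round.
4. In rounds $6m-1$ and later, enter round $7m$ at once if $z\ge\beta^2$. Stay in round $7m$ forever.

Appendix III gives the explicit calculations by which the stored readings yield $\xi_i^h$ and $u_i^*$ before these are needed.

The size of a reading reveals whether any neighbor is behind, even when the gains are unknown. The terms $\theta^j\Lambda_k$ later identify which neighbors have moved ahead, so their effect can be removed exactly.

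*Theorem 3:* Assume (A.i.1), (A.i.2), (A.iii.1) and (A.iii.2). Under every totally asynchronous schedule, Algorithm 2 settles within $11m$ epochs. Under (A.ii.1) and (A.ii.2), therefore,

$$u(n)=u^*\qquad\text{for all }n\ge11\,m\,(\tau_0+\pi),$$

although no channel knows $\tau_0$ or $\pi$.

*Proof:* Appendix III.

Combining the results determines the best possible convergence time up to an absolute constant.

*Corollary 1:* Fix $m\ge2$, $\tau_0$, $\pi$, and $\rho,\sigma\in(0,1)$, and put $q_\sigma=\lceil\ln\sigma/\ln\rho\rceil$. Consider all irreducible instances of spectral radius $\rho$ satisfying (A.i.1), (A.i.2), (A.ii.1), (A.ii.2), (A.iii.1) and (A.iii.2)(b), with $\beta$ arbitrary. Let $T_\sigma$ be the least time from which some deterministic local algorithm guarantees $\|u(n)-u^*\|_v\le\sigma\|u(0)-u^*\|_v$. Then

$$\big(\min\{m,q_\sigma\}-1\big)D<T_\sigma\le\min\{11m,q_\sigma\}\,D .$$

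*Proof:* For the upper bound, use the better of Theorem 3 and (3) with $\mu=1$. For the lower bound, apply Theorem 1 with $q=\min\{m,q_\sigma\}-1$ and $\rho'$ so close to $\rho$ that $(\rho')^q>\sigma$. In those instances $v=\mathbf 1$, readings are in order, and a common $\beta$ can be chosen. ∎

*Remark 3:* Algorithm 2 uses powers as small as $\theta^{O(m^2)}$, far below service levels. It establishes the optimal time in the model (2) and is not proposed for links carrying traffic.

## VI. NUMERICAL EXAMPLE

Consider eight channels on one flat-gain link, with $A=(\rho/8)\mathbf 1\mathbf 1^T$ and $\rho=0.999$. Let all delays equal $8$ and let all channels update at even times. Then $\pi=2$, $D=10$, $d=1$ and $r=2$.

If the initial error is a multiple of $\mathbf 1$, the law of [1] with $\mu=1$ multiplies it by $0.999$ every ten steps. Reducing it a thousandfold takes about $69{,}000$ steps.

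In Algorithm 1, channel $i$ obtains $c_0=b_i$ and $c_k=\rho^k\bar b$ for $k=1,2,3$, where $\bar b$ is the mean of $b$. The fraction $P/Q$ equals $b_i+\rho\bar bt/(1-\rho t)$, which gives $u_i^*=b_i+999\,\bar b$. Theorem 2(iii) guarantees exact settling within $2560$ steps, and Theorem 3 within $880$.

At $\rho=0.9999$ the first figure rises to about $690{,}000$, while the two guarantees are unchanged.

## VII. CONCLUSION

With exact readings and a constant system matrix, asynchronous OSNR control can reach the optimum in finite time, independently of the feasibility margin. The measurements used in [1] suffice for a polynomial bound. Under the additional assumptions of Section V, the optimal worst-case settling time is $\Theta(m(\tau_0+\pi))$. It remains open whether this order can be reached without side information. Measurement noise, bounded transients, and system matrices that depend on the powers also need further study.

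## APPENDIX I
### PROOFS OF THEOREM 1 AND LEMMA 1

*Proof of Theorem 1:* Let $A$ be tridiagonal with $A_{i,i-1}=\rho'$. Choose the remaining entries on the three diagonals positive, so that every row sums to $\rho$. Take $b=\mathbf 1$ in one instance and $b=\mathbf 1+e_1$ in the other.

The two optima differ by $\Delta=(I-A)^{-1}e_1>0$. For $i\ge2$ we have $\Delta_i=(A\Delta)_i$, so

$$\rho'\Delta_{i-1}\le\Delta_i\le\rho\|\Delta\|_\infty .$$

Hence $\|\Delta\|_\infty=\Delta_1$ and $\Delta_{q+1}\ge(\rho')^q\Delta_1$. Let $u(0)$ be the midpoint of the optima. The initial error is then $\Delta_1/2$ in both instances.

Let all delays equal $\tau_0$. Let channel $k$ update at the times congruent to $(k-1)D$ modulo $\pi$. We claim that $u_k(n)$ is the same in both instances whenever $n\le(k-1)D$.

We use induction on $n$. The claim holds for $n\le0$, which covers $k=1$. For $k\ge2$, the power $u_k(n)$ depends on readings at update times $t<n$, and these satisfy $t\le(k-1)D-\pi$. Such a reading involves $b_k$ and powers $u_j(t-\tau_0)$ with $j\ge k-1$. Since $t-\tau_0\le(k-2)D\le(j-1)D$, these powers agree by induction. This proves the claim.

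For $n\le qD$, channel $q+1$ thus has the same power in both instances. In one of them its error is at least $\Delta_{q+1}/2$. ∎

*Proof of Lemma 1:* Let $F(t)=\sum_{k\ge0}(A^kb)_it^k$. This series converges on a disc of radius greater than 1, and $F(1)=u_i^*$.

Let $\chi$ be the minimal polynomial of $A$, and put $\tilde Q(t)=t^r\chi(1/t)$. For $k\ge r$, the coefficient of $t^k$ in $\tilde QF$ is $(A^{k-r}\chi(A)b)_i=0$. So $\tilde Q$ solves (4), and $\tilde P=\tilde QF$ is a polynomial of degree below $r$.

For any solution $Q$ of (4) we have $QF-P=O(t^{2M})$. Hence $Q\tilde P-P\tilde Q=O(t^{2M})$. This polynomial has degree below $2M$, so it vanishes. Therefore $P/Q=F$. ∎

## APPENDIX II
### PROOF OF THEOREM 2

Two consequences of (A.ii.1) and (A.ii.2) will be used.

(T1) A channel's $c$th update occurs at a time in $[c-1,\pi c-1]$. Any $c$ further updates take between $c$ and $\pi c$ steps.

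(T2) If channel $j$ moves at time $t$, no reading from time $t+\tau_0+1$ onward contains an older power of $j$. Every channel updates in $[t+\tau_0+1,t+D]$.

*Lemma 2:* Consider an adequate stage and a strongly connected component $C$. Suppose that every outside channel with an arc into $C$ transmits its optimal power from time $N-1$ onward. Then all channels in $C$ transmit their optimal powers from time $T=8w^3N-1$ onward, including during later stages.

*Proof:* Only readings from time $2wN-1$ onward are used, and $N\ge R>\tau_0$. We may therefore absorb the outside contributions into $b$ and restrict $A$ to $C$. The minimal polynomial of this block divides that of $A$. No channel leaves the stage before time $T$, and we shall show that all moves occur before then.

*Start.* All channels have entered the stage by time $wN-1$. So every reading from time $2wN-1$ up to the first move equals $(Ax+b)_i$, and the first move can only be a time-out.

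If $x=u^*$, no channel moves. Otherwise some channel has $Y^0\ne x_i$, and the first move occurs at a time

$$t_1\in[3w^2N-1,\;3w^3N-1].$$

All channels have stored $Y^0$ by time $2w^2N-1<t_1$.

*Induction.* Put $x^0=x$, $x^1=(1+\delta)x$, and $x^k=x^{k-1}+\delta A^{k-2}b$ for $k\ge2$. Let $t_k$ be the first time at which some channel makes move $k$. Consider the statement

$(H_k)$: Before time $t_k$, every channel has stored $Y^l=(Ax^l+b)_i$ for all $l<k$. Moreover, $u(n)=x^{k-1}$ for $t_k-\tau_0\le n\le t_k$.

We have proved $(H_1)$. Assume $(H_k)$ with $k\le2M$. By (5), move $k$ takes channel $i$ to the power $x_i^k$. No move $k+1$ occurs up to time $t_k+R$. Readings in $[t_k,t_k+R]$ therefore contain only powers $x_j^{k-1}$ and $x_j^k$.

If $|C|>1$, every row of $A$ is nonzero, so $x^k>x^{k-1}$ in every coordinate. A reading of channel $i$ that contains some $x_j^k$ with $A_{ij}>0$ then exceeds $Y^{k-1}$. By (T2) and induction on distance, every channel makes move $k$ by time $t_k+dD$. This is trivially true if $|C|=1$.

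Since $R\ge dD+\tau_0+1$, we have $u(n)=x^k$ for $t_k+R-\tau_0\le n\le t_{k+1}$. Every reading in $[t_k+R,t_{k+1}]$ thus equals $(Ax^k+b)_i$. The first move $k+1$ must be a time-out, and so

$$t_{k+1}\ge t_k+R+wR>t_k+dD+\pi R .$$

By (T1), all channels have stored $Y^k$ by the time on the right. This proves $(H_{k+1})$. Also, $t_{k+1}\le t_k+\pi(R+wR)\le t_k+2w^2R$.

*Finish.* By $(H_{2M+1})$ and (5), channel $i$ holds $c_k=(A^kb)_i$ for all $k<2M$. By Lemma 1, its last move is to $u_i^*$. Its own time-out forces this move by time

$$t_{2M}+dD+2w^2R\le3w^3N-1+4w^2N+dD<T .$$

In later stages, $Y^0$ is stored after time $T+\tau_0$. It equals $u_i^*$, which is the current power, and subsequent readings have the same value. Neither condition of step 2 ever occurs. ∎

*Proof of Theorem 2:* Part (iii) is Lemma 2.

For the other parts, put

$$\ell_1=\lceil\log_2r\rceil,\qquad\ell_2=\lceil\log_2((d+1)D)\rceil,\qquad a^*=\frac{\nu(\ell_1+\ell_2)}{\nu-1}.$$

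The interval $[\ell_1/a^*,\,1-\ell_2/a^*]$ lies in $[0,1)$ and has length $1/\nu$. It therefore contains a multiple $f$ of $1/\nu$. Let $\bar a=\max\{a^*,\nu^2\log_2\pi\}$. Every stage with $f_s=f$ and $a_s\ge\bar a$ satisfies (6).

There are thus infinitely many adequate stages. Applying Lemma 2 to the components in topological order, with one adequate stage for each, proves (i).

Under the condition of (ii), one adequate stage serves all components. Let $s$ be the last index with $a_s<\bar a$. One of the stages $s+1,\dots,s+\nu$ is adequate, so the settling time is below $2^{a_{s+\nu+1}}$. Since $a_{l+1}\le(1+3/\nu^2)a_l+6$,

$$a_{s+\nu+1}\le\kappa\big(\bar a+6(\nu+1)\big),\qquad\kappa=(1+3/\nu^2)^{\nu+1}.$$

Also $2^{\ell_1+\ell_2}\le8rdD$. The settling time is therefore at most

$$2^{6\kappa(\nu+1)}\max\big\{(8rdD)^{\kappa\nu/(\nu-1)},\ \pi^{\kappa\nu^2}\big\}.$$

As $\nu\to\infty$, the exponent $\kappa\nu/(\nu-1)$ tends to 1. This gives (8). ∎

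## APPENDIX III
### PROOF OF THEOREM 3

By (A.i.2), the connected components do not interact, so we consider one of them. The *neighbors* of $i$ form the set $\mathcal N_i=\{j:A_{ij}>0\}$, which contains $i$. A reading of channel $i$ *shows* one present or past power of each neighbor. We shall use

$$\varepsilon\le\beta,\qquad B\theta=\beta/4,\qquad B\varepsilon=\beta\theta^{m+1}/4 .$$

Steps 1–5 cover the execution up to the first entry into round $7m$. They form an induction on time: if all powers so far agree with the table, then all calculations made from them are correct.

*Step 1: Acceptance tests.* For $1\le k<7m$, the powers of round $k$ lie in $[\varepsilon\Lambda_k,\Lambda_k]$. Round 0 uses the powers $\lambda_j$, and the initial powers in case (b) are at least $\beta$. Hence, for each $h\ge1$, every power is at most $\lambda_h$ or at least $\lambda_h/\varepsilon$. Since $\beta/\varepsilon>B$,

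$$z\le B\lambda_h\iff\text{all powers shown are at most }\lambda_h. \tag{9}$$

An accepted reading in round 0 thus shows $\lambda_i$ for channel $i$, and at most $\varepsilon^2\lambda_i$ for its other neighbors. Therefore

$$0\le\hat A_{ii}-A_{ii}\le B\varepsilon^2. \tag{10}$$

By (A.iii.2), all later readings of channel $i$ show only powers from the table. They satisfy $z\le B\varepsilon^2<\beta^2$, so rule 4 is not triggered.

By (9), a channel leaves round $k\ge1$ only after all its neighbors have reached round $k$. The neighbor relation is symmetric. Hence an accepted reading of channel $i$ in round $k\ge1$ shows $i$ in round $k$, and every other neighbor in round $k$ or $k+1$.

*Step 2: Speakers.* Let $i$ be the speaker of round $k$, and suppose $z\le B\Lambda_k$. If another neighbor is shown in round $k$, then by (10),

$$z/\Lambda_k\ge A_{ii}+\beta\varepsilon>\hat A_{ii}+B\varepsilon^2 .$$

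Otherwise $z/\Lambda_k\le A_{ii}+B\varepsilon^2\le\hat A_{ii}+B\varepsilon^2$. So the speaker accepts exactly when all its other neighbors are shown in round $k+1$. It follows that each neighbor's accepted reading in round $k$ shows the speaker in round $k$.

*Step 3: Approximate gains.* In round $h\le m$ with $h\ne i$, define $\hat A_{ih}=z/\Lambda_h$ from the accepted reading. All channels other than the speaker are shown with power at most $\varepsilon\Lambda_h$. By Step 2,

$$0\le\hat A_{ih}-A_{ih}\le B\varepsilon. \tag{11}$$

This also holds when $A_{ih}=0$. Hence $h\in\mathcal N_i$ if and only if $\hat A_{ih}\ge\beta$, and channel $i$ learns its neighbors.

*Step 4: Decoding.* Let $k$ be one of the rounds $m+1,\dots,2m$, or a round $2m+2+2h$ with $0\le h\le2m-2$. Put $\phi_j=\theta^j$, except that $\phi_j=1$ if $j$ is the speaker. These weights are distinct powers of $\theta$, and their sum is at most 2.

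Let $S$ be the set of neighbors that the accepted reading shows in round $k$. Then

$$z/\Lambda_k=\sum_{j\in S}A_{ij}\phi_j+E,\qquad0\le E\le B\varepsilon^2 .$$

Channel $i$ recovers $S$ as follows. It starts with the remainder $z/\Lambda_k$ and examines its neighbors in order of decreasing weight. If the remainder is at least $\beta\phi_j/2$, it places $j$ in $S$ and subtracts $\hat A_{ij}\phi_j$.

Suppose the decisions before $j$ were correct. By (10) and (11), the remainder differs from

$$\sum_{l\in S,\ \phi_l\le\phi_j}A_{il}\phi_l$$

by at most $2B\varepsilon\le\beta\phi_j/8$. If $j\in S$, the remainder is at least $7\beta\phi_j/8$. If $j\notin S$, it is at most $B\theta\phi_j+\beta\phi_j/8=3\beta\phi_j/8$. The decision on $j$ is therefore correct.

*Step 5: Exact calculation.* The powers of rounds $m+1,\dots,2m+1$ depend only on commonly known constants. Once $S$ is decoded, channel $i$ knows every power shown in its accepted reading of round $k=m+h$.

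For each $h\in\mathcal N_i$, the number $z/\Lambda_k$ thus gives an exact linear equation in the unknowns $A_{ij}$, $j\in\mathcal N_i$. By Steps 1 and 2, the coefficient of $A_{ih}$ is 1. All other coefficients lie in $[0,\theta]$. Since $m\theta<1$, the system is strictly diagonally dominant. Channel $i$ solves it and obtains its row of $A$ exactly.

In round $k=2m+2+2h$, the accepted reading is

$$z=\Lambda_k\sum_{j\in S}A_{ij}\theta^j+\frac{\Lambda_{k+1}}2\Big(\sum_jA_{ij}+(A\xi^h)_i\Big).$$

Everything here except $(A\xi^h)_i$ is now known. Channel $i$ therefore obtains $\xi_i^{h+1}=(A\xi^h)_i/B$ before entering round $k+2$. It knows $\xi_i^0=b_i/B$ from the start.

On leaving round $6m-2$, it knows $(A^hb)_i$ for all $h<2m$. Lemma 1 with $M=m$ then gives $u_i^*$. This completes the induction.

*Step 6: Termination.* By Step 1, the first entry into round $7m$ follows an accepted reading. At that moment, every channel at distance $\ell\le m-1$ from the entering channel has reached round $7m-\ell$. So every channel in the component already knows its optimal power and is subject to rule 4.

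A reading that shows a final power $u_j^*\ge b_j\ge\beta$ has $z\ge\beta^2$. Entry into round $7m$ therefore spreads by at least one hop in each subsequent epoch. It reaches the whole component within $m-1$ epochs.

*Step 7: Counting epochs.* We count until the first entry into round $7m$.

- After one epoch, all channels have entered round 0.
- By (9), channel $i$ leaves round 0 within one epoch after all channels of smaller index have done so. Round 0 is complete after $m+1$ epochs in total.
- Suppose all channels have reached round $k\ge1$ at the start of an epoch. By (9), all non-speakers leave round $k$ during that epoch at the latest. By Step 2, a speaker needs at most one more epoch.

The $2m$ speaker rounds thus take at most $4m$ epochs, and the other $5m-1$ rounds take at most $5m-1$. Some channel enters round $7m$ within

$$(m+1)+4m+(5m-1)=10m$$

epochs. By Step 6, all channels have settled within $11m$ epochs. ∎
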